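# Beyond Fences: On Quasi-Polynomial Relaxations for Ordering and Clustering Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study relaxations that imply all valid inequalities with a small right-hand side. An algorithm *enforces* a class of inequalities if, given a point that violates one of them, it returns some violated valid inequality. Our main result is that, for every fixed $t$, all valid inequalities with integer coefficients and right-hand side at most $t$ can be enforced, exactly and deterministically, in time $n^{O(\log^2 n)}$ for the interval order and clique partitioning polytopes. This holds for every class of graphs or digraphs that is closed under induced subgraphs and under adding isolated vertices, and that contains all stars or all matchings. For the linear ordering polytope it holds for inequalities supported on the arcs from one vertex set to a disjoint one. The case $t=1$ includes all fences, whose separation is NP-hard. Finally, we observe that no linear program of subexponential size, and no semidefinite program of polynomial size, implies all fences.

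## 1 Introduction

A linear ordering of $n$ vertices is described by setting $x_{uv}=1$ if $u$ precedes $v$ and $x_{uv}=0$ otherwise. The convex hull of these vectors is the *linear ordering polytope*. Its standard relaxation has the constraints $x\ge 0$, $x_{uv}+x_{vu}=1$ and $x_{uv}+x_{vw}+x_{wu}\le 2$. Grötschel, Jünger and Reinelt [9] strengthened it with the *$k$-fence* inequalities. For distinct vertices $u_1,v_1,\dots,u_k,v_k$, these can be written as

$$\sum_i x_{u_iv_i}-\sum_{i\ne j}x_{u_iv_j}\le 1. \tag{1}$$

Newman and Vempala [24] proved that the integrality gap of 2 survives the addition of all fences. A gap of $2-\epsilon$ also survives polynomially many Sherali–Adams rounds [5], and improving the constant 2 is Unique Games hard [12].

These results concern the worst case, and they leave a computational question open. Fences define facets, so they do improve the bound on particular instances. However, finding a violated fence is NP-hard [22]. Can we compute a bound that is as good as the one given by all fences? Can we do the same for their weighted relatives [6, 15, 18], or for facets that nobody has described yet?

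Hardness of separation does not rule this out, because an algorithm may return an inequality from outside the class. We say that a class of valid inequalities is *enforced in time $T$* if a deterministic algorithm, given a rational point of encoding length $L$, does one of two things in time $T\cdot L^{O(1)}$. Either it correctly reports that the point satisfies the whole class, or it returns a valid inequality of length at most $T$ that the point violates. By the ellipsoid method, this gives a bound at least as good as that of the class.

The classical example of this idea is the theta body, which implies all clique inequalities of the stable set polytope [10]. The closest precedent for our result is the theorem of Bienstock and Zuckerberg [3]: for set covering, a linear program of polynomial size implies all valid inequalities with nonnegative integer coefficients and bounded right-hand side. See [8, 20] for extensions. All of these results construct small extended formulations. In Section 5 we deduce from known lower bounds that there is no such formulation even for (1).

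In this paper, we prove a theorem of the same kind without an extended formulation. For fixed $t$, we enforce in time $n^{O(\log^2 n)}$ all valid inequalities with integer coefficients and right-hand side at most $t$ in two settings (Theorem 3).

- The first is the polytope of any class of graphs or digraphs that is closed under induced subgraphs and under adding isolated vertices, and contains all stars or all matchings. Examples are the interval order polytope [23] and the clique partitioning polytope [11].
- The second is the linear ordering polytope, for inequalities supported on the arcs from some vertex set to a disjoint one.

The support of an inequality may be arbitrarily large, and no description of the facets is needed. The running time is quasi-polynomial. Whether it can be made polynomial is left open.

Both results follow from a theorem about *penalty inequalities*, which are defined in Section 2 and enforced in Section 3. We let one player hold a solution and another hold an inequality. The ellipsoid method proposes fractional objects for both. If these give negative slack, then one of them is not a mixture of true objects, and we find out which by simulating a short conversation chosen from the current proposals. Section 4 reduces the two settings above to this theorem.

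The entropy argument is in the style of correlation rounding [1, 2]. The idea of adapting a protocol to a product distribution appears in [13]. To handle arbitrarily small violations, we also use the clique versus stable set protocol of Yannakakis [26].

## 2 Penalty Inequalities

In this section, we define the inequalities handled by our algorithm and prove the tools that it uses. We write $a^+=\max\{a,0\}$.

### 2.1 Systems and Weightings

Fix $n\ge2$ *items* and a set of $s$ *labels*. A *configuration* $\alpha$ is a set $A$ of items, together with a label on each two-element subset of $A$. A *system* $\mathcal A$ is a set of configurations that contains all singletons and is closed under restriction to subsets of items. Let $z_i$ indicate that $i\in A$. Let $z_{ij\sigma}$ indicate that $i,j\in A$ and that their label is $\sigma$. The polytope of $\mathcal A$ is the convex hull of these indicator vectors.

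A *weighting* $q$ consists of nonnegative integer gains $\mu_i$ and penalties $c_{ij\sigma}=c_{ji\sigma}$. It defines

$$f_q(\alpha)=\sum_i\mu_iz_i-\sum_{i<j,\,\sigma}c_{ij\sigma}z_{ij\sigma}.$$

If $\tau$ is an integer and $f_q\le\tau$ on $\mathcal A$, we call $f_q\le\tau$ a *penalty inequality*. In that case $\mu_i\le\tau$ for all $i$. Let $\mathcal Q_\tau$ be the set of such weightings that also satisfy $c_{ij\sigma}\le\min\{\mu_i,\mu_j\}$.

The first lemma is a relative of the Motzkin–Straus inequality [21].

**Lemma 1.** *Let $\tau\ge1$, $q\in\mathcal Q_\tau$ and $\alpha\in\mathcal A$. Write $c_{ij}$ for the penalty of the pair $ij$ in $\alpha$, and put $c_{ii}=\mu_i$. For any weights $y_i\ge0$ on the items of $\alpha$ with positive gain,*

$$\sum_{i,j}c_{ij}y_iy_j\ \ge\ \Big(\frac1{2\tau}+\frac1{4\tau^2}\Big)\Big(\sum_i\mu_iy_i\Big)^2 .$$

*Proof.* Scale so that $\sum y_i=1$. Let $\gamma$ be the left side, let $m=\sum\mu_iy_i\in[1,\tau]$, and put $v=\tau/m$. Draw $k=\lceil 2v\rceil$ items independently from $y$. Note that $2\le k\le2\tau$.

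Add the gains of the $k$ draws and subtract $c_{ij}$ for each pair of draws. An item drawn $a$ times contributes $(a-\binom a2)\mu_i\le\mu_i$, so the total is at most the value of $f_q$ on the items drawn. Taking expectations gives $km-\binom k2\gamma\le\tau$. Since $|k-2v|\le 1$, we have $v(k-v)\ge(k^2-1)/4$. Therefore

$$\frac\gamma{m^2}\ge\frac{2v(k-v)}{\tau k(k-1)}\ge\frac{k+1}{2\tau k}\ge\frac1{2\tau}+\frac1{4\tau^2}.\qquad\square$$

**Corollary 1.** *If $\alpha$ has at least $4\tau^2$ items of positive gain, then $f_q(\alpha)\le0$.*

*Proof.* Let $m\ge4\tau^2$ be the total gain and $c$ the total penalty. Lemma 1 with all $y_i=1$ gives $2c+m\ge m^2/2\tau+m$. Thus $c\ge m^2/4\tau\ge m$. □

### 2.2 Contraction

Let $\beta\in\mathcal A$ have item set $J$. We define a new system $\mathcal A/\beta$. Its items are the pairs $(j,\ell)$, where $j\notin J$ and $\ell=(\ell_i)_{i\in J}$ labels the pairs $ij$ so as to extend $\beta$ to a member of $\mathcal A$. Each $\alpha\in\mathcal A$ extending $\beta$ gives a configuration $\alpha/\beta$ on these items, with the labels of $\alpha$. These configurations form $\mathcal A/\beta$.

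The weighting $q/\beta$ has gains

$$\mu'_{(j,\ell)}=\Big(\mu_j-\sum_{i\in J}c_{ij\ell_i}\Big)^+ .$$

Each of its penalties is the minimum of the old penalty and the two new gains. Two items with the same $j$ never occur together, and get penalty 0.

**Lemma 2.** *Let $e\in\{0,1\}$. Suppose $f_q\le\tau$ on $\mathcal A$, and $f_q\le\tau-e$ on all extensions of $\beta$. Then $q/\beta$ belongs to $\mathcal Q_k$ for the system $\mathcal A/\beta$, where $k=\min\{\tau,\ \tau-e-f_q(\beta)\}\ge0$.*

*Proof.* Let $\alpha/\beta$ be an inclusion-minimal maximizer of $f_{q/\beta}$. The gain of each of its items strictly exceeds the total penalty at that item. So none of its gains or penalties was changed by taking a positive part or a minimum. Its value is therefore $f_q(\alpha)-f_q(\beta)\le\tau-e-f_q(\beta)$. The value is also at most that of $f_q$ on $\alpha$ with $J$ removed, which is at most $\tau$. □

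Taking $\beta$ empty shows that, on nonnegative vectors, every penalty inequality is implied by one from $\mathcal Q_\tau$. It suffices to enforce these for $\tau\le t$.

### 2.3 The Two Players

Alice holds a configuration and Bob holds a weighting. Alice's *family* consists of the vectors $\phi(\alpha)=(1,z_i,z_{ij\sigma})$. Bob's family of *type* $\tau$ consists of the vectors $\phi(q)=(1,\mu_i,c_{ij\sigma})$ with $q\in\mathcal Q_\tau$.

A *block* is a real vector indexed in the same way, with first coordinate $X_\emptyset\in[0,1]$, called its *mass*. Its other coordinates lie in $[0,X_\emptyset]$ for Alice and in $[0,\tau X_\emptyset]$ for Bob. A block of mass 1 is a *point*. A *cut* for a block is a homogeneous linear inequality that holds on the family and fails at the block.

For blocks $X$ of Alice and $Y$ of Bob, put

$$B_\tau(X,Y)=\tau X_\emptyset Y_\emptyset-\sum_iX_iY_i+\sum_{i<j,\,\sigma}X_{ij\sigma}Y_{ij\sigma}.$$

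This form is bilinear, and $B_\tau(\phi(\alpha),\phi(q))=\tau-f_q(\alpha)\ge0$. So if $B_\tau(X,Y)<0$, a cut exists for $X$ or for $Y$. Our task is to find one.

An *extension* of a family is an explicit linear system in a point $X$, some further blocks, and possibly other variables. The further blocks may belong to other families, and $X$ counts as a block too. We require that every member of the family have an *honest solution*. This is a solution in which $X$ is that member and each block is a nonnegative multiple of a member of its own family. These definitions, and the next lemma, apply to any family of vectors with first coordinate 1 and other coordinates in $\{0,\dots,t\}$.

**Lemma 3.** *Given an extension, a point $\bar X$ with $d$ coordinates, a rational $\eta\in[0,1]$ and a bound $\Lambda$, there is a procedure that successively proposes solutions with $\|X-\bar X\|_\infty\le\eta$. Suppose each proposal is answered by a cut of length at most $\Lambda$ for one of its blocks. Then the procedure outputs a cut for $\bar X$ in time polynomial in $\Lambda$ and the input length. Moreover:*

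*(i) If $\eta=0$, the length of this cut is polynomial in $\Lambda$ and the length of the extension, independently of $\bar X$.*

*(ii) If $\eta>0$, it has integer coefficients of size $O(dt^2/\eta)$, and it is a cut for every point within distance $\eta/4$ of $\bar X$.*

*Proof.* Run the ellipsoid method for nonemptiness of polyhedra [10, Chapter 6]. Answer a query with a violated explicit constraint if there is one, and otherwise propose it. If every query is answered, then after polynomial time the explicit constraints and the cuts received have no common solution.

Write the extension together with the cuts received as $MX+M'X'\le b$, where $X'$ lists the other variables. Honest solutions satisfy this system, and none of its solutions has $X$ within distance $\eta$ of $\bar X$.

For (i), maximize $y^T(M\bar X-b)$ subject to $y\ge0$, $y^TM'=0$ and $\sum y_i=1$. By Farkas' lemma the optimum is positive. An optimal vertex gives the cut $y^TMX\le (y^Tb)X_\emptyset$. The vertices of this program do not depend on $\bar X$.

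For (ii), linear programming gives a vector $h$ with $h_\emptyset=0$ and $\|h\|_1\le1$ such that $h^T(X-\bar X)>\eta$ for all solutions. Let $N=\lceil4dt/\eta\rceil$, and round the entries of $h$ toward zero to multiples of $1/N$. The result $\hat h$ satisfies $\hat h^T(X-\bar X)\ge3\eta/4$ on the family. Output

$$N\hat h^TX\ge\big\lceil N(\hat h^T\bar X+\eta/2)\big\rceil X_\emptyset.\qquad\square$$

We will run this procedure for both players *in parallel*. Given their two current proposals, we find a cut for a block of either player, and advance only that player's procedure. After polynomially many steps, one of them finishes.

Contraction can be built into a pair of extensions. The coordinates of $\phi(\alpha)$ are sums of coordinates of $\phi(\alpha/\beta)$, so $\phi(\alpha)=\Gamma\phi(\alpha/\beta)$ for an explicit linear map $\Gamma$. We let $\Gamma$ ignore pairs of items with the same $j$. To *contract* blocks $X,Y$ at $\beta$ with *discount* $e$, we add the following.

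- Alice gets a block $X'$ for $\mathcal A/\beta$, with $X=\Gamma X'$.
- Bob gets blocks $Y^k$ of types $k=0,\dots,\tau$ for $\mathcal A/\beta$, of total mass $Y_\emptyset$. We require that the inequality below hold coefficient by coefficient, as an inequality between linear forms in $X'$. This is a linear condition on Bob's blocks alone.

$$\sum_kB_k(X',Y^k)\le B_\tau(\Gamma X',Y)-eX'_\emptyset Y_\emptyset . \tag{2}$$

Since $X'\ge0$, inequality (2) then holds for every pair of solutions.

Alice has an honest solution when her configuration extends $\beta$. Bob has one when $q$ is as in Lemma 2: he puts all the mass on $\phi(q/\beta)$, in the type $k$ given by that lemma. Indeed, $k\le\tau-e-f_q(\beta)$, taking positive parts only raises gains, and taking minima only lowers penalties.

## 3 Enforcing Penalty Inequalities

In this section, we first find a cut when $B_\tau$ is noticeably negative, and then reduce the general case to this one. Every system that we meet arises by contracting at most $4t^2+t$ items, so it has at most $ns^{4t^2+t}$ items. We replace $n$ by this bound, which does not change the form of the final running time. We write poly for a polynomial in $t$ and $s$.

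### 3.1 The Potential

A *state* is a pair of points $(X,Y)$ for the same system, with $Y$ of some type $\tau\le t$. Put $B=B_\tau(X,Y)$ and

$$\nu_i=X_iY_i,\qquad\lambda=\sum_i\nu_i,\qquad\Phi=\sum_i\psi(\nu_i),\qquad\text{where }\psi(\nu)=\nu\ln\frac{\mathrm et}{\nu}.$$

On $[0,t]$ the function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\nu\le\psi(\nu)\le t$. Thus $\Phi\le nt$. If $B<0$, then $\lambda>\tau\ge1$, and Jensen's inequality gives

$$1\le\lambda\le\Phi\le\lambda\ln(\mathrm etn). \tag{3}$$

In this case we define the *ratio* of the state to be $\rho=-B/\Phi$. Since $-B\le\lambda$, the ratio is at most 1. Each step of the recursion will raise the ratio or lower the type.

Let $n^{-\mathrm{poly}}\le\epsilon\le 1$, and set

$$r=16t^2,\qquad\kappa=\frac1{r^3},\qquad\delta=\frac{\kappa^4}{8\lceil\ln(\mathrm etn)\rceil},\qquad\rho_t=\frac{\epsilon}{2nt},\qquad\rho_{\tau-1}=\frac{\delta\rho_\tau}{8nt}.$$

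Let $1/\eta=\lceil nst/\rho_0\rceil^C$, where $C$ is a large absolute constant. Moving each coordinate of a state by at most $\eta$ changes $\lambda$ and $B$ by at most $(nst)^{O(1)}\eta$. It changes $\Phi$ by at most $(nst)^{O(1)}\sqrt\eta$, because

$$|\psi(a)-\psi(b)|\le\psi(|a-b|)\le2\sqrt{t|a-b|}.$$

By (3), we can therefore choose $C$ so that such a move changes any ratio of at least $\rho_0$ by a factor within $1\pm\delta/10$.

A *grid state* is one whose coordinates are multiples of $\eta/4$. A pair of blocks of positive mass defines a *child* state, obtained by scaling both to mass 1. The *weight* of the child is the product of the two masses.

### 3.2 Large Violations

**Lemma 4.** *Let $(\bar X,\bar Y)$ be a grid state of type $\tau$ with ratio $\bar\rho\ge\rho_\tau$. We can construct an extension of length $n^{\mathrm{poly}}$ for each player, with the following property. Given solutions whose points $X,Y$ are within distance $\eta$ of $\bar X,\bar Y$, we can find a child that, after rounding down to the grid, has either type $\tau$ and ratio at least $(1+\delta/4)\bar\rho$, or type $k<\tau$ and ratio at least $\rho_k$.*

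Bars will refer to $(\bar X,\bar Y)$, and unbarred quantities to $(X,Y)$. To get the first outcome, it suffices to find children of type $\tau$, with weights $w_m$, such that

$$\sum_mw_m(-B_m)\ge(1-\delta/2)(-B)\qquad\text{and}\qquad\sum_mw_m\Phi_m\le(1-\delta)\Phi. \tag{4}$$

One of these children then has ratio at least $(1+\delta/2)\rho$. The two perturbations cost a factor of at most $(1-\delta/10)^2$, which leaves room to evaluate the logarithms approximately.

Let $\pi_i=\bar\nu_i/\bar\lambda$. This is a probability distribution on the items. There are two cases.

**Case 1: Some Item Has $\pi_i>\kappa$.** Alice says whether $i\in A$, and Bob says whether $\mu_i\ge1$. Formally, the extensions require

$$X=X^{\rm out}+X^{\rm in},\qquad Y=Y^{\rm out}+Y^{\rm in},\qquad X^{\rm out}_i=Y^{\rm out}_i=0 .$$

We contract $X^{\rm in},Y^{\rm in}$ at the singleton $\{i\}$ with discount 0. An honest Bob uses type $\tau-\mu_i$ here, so we include only types below $\tau$.

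The children come from $(X^{\rm out},Y)$, from $(X^{\rm in},Y^{\rm out})$, and from the contracted pairs. Their weights sum to 1. By (2), the weighted sum of their values of $B$ is at most $B$.

If a contracted child has $-B_m\ge\delta\rho_\tau/4$, then its ratio after rounding is at least $\delta\rho_\tau/8nt=\rho_{\tau-1}$, and we are done. Otherwise, discard the contracted children. Since $-B\ge\rho\ge\rho_\tau/2$, the other two satisfy the first part of (4).

Both remaining children have $\nu_i=0$. For $j\ne i$, we have $X^{\rm out}_jY_j+X^{\rm in}_jY^{\rm out}_j\le\nu_j$. By concavity and monotonicity of $\psi$, their weighted potential is at most $\Phi-\psi(\nu_i)$. Finally, $\psi(\nu_i)\ge\kappa\lambda/2\ge\delta\Phi$. This proves (4).

**Case 2: Every Item Has $\pi_i\le\kappa$.** Each player samples items, using the other player's coordinates as weights.

Alice computes $Z=\sum_j\bar Y_jz_j$. She says *low* if $Z<(1-\kappa)\bar\lambda$, and *high* if $Z>(1+\kappa)\bar\lambda$. Otherwise she draws $r$ items independently, with probabilities $\bar Y_jz_j/Z$. She announces the sequence and the restriction of $\alpha$ to the items drawn.

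Bob does the same with $\bar X_j\mu_j$ in place of $\bar Y_jz_j$. He announces the restriction of $q$, which is a member of $\mathcal Q_\tau$ with positive gains exactly on the items drawn. Each player has $n^{\mathrm{poly}}$ possible messages, and we can list them by testing configurations with at most $r$ items.

Alice's extension has a block $X^m$ for each message $m$. Its honest value is $\phi(\alpha)$ times the probability of $m$. A *$k$-prefix* consists of the first $k$ draws and the restriction to them. For a prefix $m$, let $X^m$ be the sum of the blocks of the messages extending it. Write $p(m)=X^m_\emptyset$, and let $p(m,j)$ be the mass of the messages that extend $m$ with next draw $j$. The constraints are as follows.

(a) The blocks of all messages sum to $X$.

(b) $\sum_j\bar Y_jX_j^{\rm low}\le(1-\kappa)\bar\lambda\,p({\rm low})$ and $\sum_j\bar Y_jX_j^{\rm high}\ge(1+\kappa)\bar\lambda\,p({\rm high})$.

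(c) $(1-\kappa)\bar\lambda\,p(m,j)\le\bar Y_jX^m_j\le(1+\kappa)\bar\lambda\,p(m,j)$ for all $j$ and all $k$-prefixes $m$ with $0\le k<r$.

(d) The mass of a message is unchanged when its draws are permuted.

Bob's extension has the same constraints with the roles of $X$ and $Y$ exchanged. We write $p'$ for his masses. For $i\ne j$ and each label $\sigma$, we add one constraint on the 2-prefixes of each player:

$$p(i,j,\sigma)\le\frac{\bar Y_i\bar Y_jX_{ij\sigma}}{(1-\kappa)^2\bar\lambda^2},\qquad\sum_{q}p'(i,j,q)\frac{c_{ij\sigma}}{\mu_i\mu_j}\le\frac{\bar X_i\bar X_jY_{ij\sigma}}{(1-\kappa)^2\bar\lambda^2}. \tag{5}$$

Here $q=(\mu,c)$ ranges over the restrictions to $\{i,j\}$. The honest values satisfy all these constraints.

We measure how much Alice's message reveals by

$$\Delta=\sum_m\sum_j\bar Y_j\,\big|X^m_j-p(m)\bar X_j\big|,$$

where $m$ ranges over all messages. Define $\Delta'$ in the same way for Bob.

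**Lemma 5.** *At least one of $\Delta$ and $\Delta'$ exceeds $\kappa^2\bar\lambda$.*

*Proof.* Suppose not. We first show that both sequences of draws are close to independent samples from $\pi$.

By (b), the messages low and high contribute at least $\kappa\bar\lambda$ times their mass to $\Delta$. So their total mass is at most $\kappa$. Merging messages into prefixes does not increase the sum defining $\Delta$. Hence (c) gives, for each $k<r$,

$$\sum_{k\text{-prefixes }m}\ \sum_j|p(m,j)-p(m)\pi_j|\le\kappa+\kappa^2\le2\kappa. \tag{6}$$

For a sequence $T=(i_1,\dots,i_r)$, let $P(T,\alpha)$ be the mass of the message $(T,\alpha)$. Let $P(T)$ be its marginal on $T$, and let $P(T,\alpha_2)$ be its marginal on $T$ and the restriction $\alpha_2$ to the first two draws. Put

$$\pi(T)=\prod_{k=1}^r\pi_{i_k},\qquad\tilde P(T,\alpha_2)=p(i_1,i_2,\alpha_2)\prod_{k=3}^r\pi_{i_k}.$$

Applying (6) one draw at a time gives

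$$\sum_T|P(T)-\pi(T)|\le3\kappa r,\qquad\sum_{T,\alpha_2}|P(T,\alpha_2)-\tilde P(T,\alpha_2)|\le2\kappa r. \tag{7}$$

The same bounds hold for Bob's measures $P'$ and $\tilde P'$.

Now we match messages that have the same sequence. Let $g=c_{i_1i_2\sigma}/(\mu_{i_1}\mu_{i_2})$, where the label $\sigma$ comes from Alice's message and the weights come from Bob's. If $i_1=i_2$, let $g=0$. Then $0\le g\le1$. Define

$$N(T)=\max\{P(T),P'(T),\pi(T)\},\qquad W=\sum_{T:\,\pi(T)>0}\ \sum_{\alpha,q}\frac{P(T,\alpha)P'(T,q)}{N(T)}\,g .$$

We bound $W$ from below. By (d), we may replace $g$ by its average over all ordered pairs of distinct positions. If $T$ has distinct entries, Lemma 1 with $y_i=1/\mu_i$ shows that this average is at least

$$\theta=\frac1{2\tau}+\frac3r<1 .$$

Here we used $1/4\tau^2\ge4/r$ and the fact that the diagonal terms sum to at most $r$. For each $T$ we also have

$$\frac{PP'}N\ge P+P'-N\ge\pi-|P-\pi|-|P'-\pi| .$$

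Under $\pi$, a sequence repeats an entry with probability at most $\kappa r^2/2$. So (7) gives

$$W\ge\theta\,(1-\kappa r^2/2-6\kappa r)\ge\theta-\kappa r^2 .$$

Next we bound $W$ from above. The original $g$ depends only on the 2-prefixes, so we can pass to the marginals $P(T,\alpha_2)$ and $P'(T,q_2)$. For these,

$$PP'\le\tilde P\tilde P'+(P-\tilde P)^+P'+P(P'-\tilde P')^+ .$$

By (7) and the definition of $N$, the last two terms contribute at most $4\kappa r$ to $W$. In the first term, use $N(T)\ge\pi(T)$, sum over $i_3,\dots,i_r$, and apply (5). Writing $\Pi=\sum_{i<j,\sigma}X_{ij\sigma}Y_{ij\sigma}$, we obtain

$$W\le\frac{2\Pi}{(1-\kappa)^4\bar\lambda^2}+4\kappa r .$$

The two bounds give $2\Pi/\bar\lambda^2\ge\theta-2\kappa r^2\ge1/2\tau$. Therefore

$$B=\tau-\lambda+\Pi\ \ge\ \frac{(\bar\lambda-2\tau)^2}{4\tau}-|\lambda-\bar\lambda|\ \ge\ -|\lambda-\bar\lambda| .$$

By the choice of $\eta$, this contradicts $-B\ge\rho_\tau/2$. □

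*Proof of Lemma 4.* It remains to finish Case 2. Suppose $\Delta>\kappa^2\bar\lambda$; the argument for Bob is the same. Consider the children given by $(X^m,Y)$, where $m$ ranges over all messages. By (a), their values of $B$ average to $B$.

Put $a_{mj}=X^m_jY_j$ and $b_{mj}=p(m)X_jY_j$. Both arrays sum to $\lambda$. Their $\ell_1$ distance differs from $\Delta$ by at most $(nt)^{O(1)}\eta$, so it is at least $\kappa^2\lambda/2$. By Pinsker's inequality and (3),

$$\Phi-\sum_mp(m)\Phi_m=\sum_{m,j}a_{mj}\ln\frac{a_{mj}}{b_{mj}}\ge\frac{\|a-b\|_1^2}{2\lambda}\ge\frac{\kappa^4\lambda}8\ge\delta\Phi .$$

This proves (4). □

**Lemma 6.** *Given a state of encoding length $L$ with $B\le-\epsilon$, we can find a cut of length $n^{\mathrm{poly}}$ for one of its points in time $n^{\mathrm{poly}\cdot\log^2n}L^{O(1)}$.*

*Proof.* Round the state down to the grid. Its ratio is then at least $\rho_t$. Run Lemma 3(ii) in parallel for the two extensions of Lemma 4. For each pair of proposals, recurse on the rounded child given by Lemma 4. The cut returned is violated within distance $\eta/4$ of a rounded point, so it is a cut for the corresponding block. For the same reason, the final cut applies to the original state.

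Ratios are at most 1 and types only decrease. So the depth of the recursion is $O(t\delta^{-1}\log(1/\rho_0))$, which is $\mathrm{poly}\cdot\log^2n$. All calls use the same grid and the same coefficient bound from Lemma 3(ii), so encoding lengths do not grow with the depth. Each call takes $n^{\mathrm{poly}}$ steps and makes at most that many recursive calls. □

### 3.3 Small Violations

Fix $\tau\ge1$ and let $K=4\tau^2$. Let $A$ be Alice's item set and $I$ the set of items where Bob's gain is positive. A *marking* of the $k$-sets colors each of them red or blue, so that no red set lies in $A$ and no blue set lies in $I$. The next lemma is a repeated application of the protocol in [26].

**Lemma 7.** *Given a marking of the $K$-sets, there is an explicit deterministic protocol of $O(K^3\log^2n)$ bits that partitions the items into sets $J,J_A,J_B$ with $J\subseteq A\cap I$, $J_A\cap A=\emptyset$ and $J_B\cap I=\emptyset$. The conclusions about each player follow from that player's own messages and that player's half of the marking condition.*

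*Proof.* Suppose the $k$-sets are marked. If a $(k-1)$-set $J$ is known to lie in both $A$ and $I$, we are done: put $j\notin J$ in $J_A$ if $J\cup\{j\}$ is red, and in $J_B$ otherwise. This applies to $J=\emptyset$ when $k=1$. For $k>1$, we either find such a set or mark all $(k-1)$-sets.

The union of two distinct $(k-1)$-sets contains a $k$-set. Join the two by an edge with the color of the first such $k$-set. A red edge cannot join two subsets of $A$, and a blue edge cannot join two subsets of $I$.

At the start of each round, call an unmarked $(k-1)$-set *red-heavy* if at least half of its edges to other unmarked sets are red, and *blue-heavy* otherwise. Alice names a red-heavy subset of $A$, if she has one. Bob says whether it lies in $I$. If it does, we are done. If not, we mark it blue and mark its unmarked red neighbors red.

If Alice has no such set, we mark all red-heavy sets red, and Bob proceeds in the same way with the blue-heavy sets. Each round at least halves the number of unmarked sets. So each value of $k$ takes $O(K\log n)$ rounds of $O(K\log n)$ bits. □

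We now lengthen the vectors of both families. For each $K$-set $T$, Alice gets a coordinate $u_T$ indicating $T\subseteq A$, and Bob gets a coordinate $v_T$ indicating $T\subseteq I$. In a point, these coordinates lie in $[0,1]$.

**Lemma 8.** *Given lengthened points $(\bar X,\bar u)$ and $(\bar Y,\bar v)$ of encoding length $L$ with $B_\tau(\bar X,\bar Y)<0$, we can find a cut for one of them in time $n^{\mathrm{poly}\cdot\log^2n}L^{O(1)}$. Its length is at most $n^{\mathrm{poly}\cdot\log n}$, independently of $L$.*

*Proof.* Let $R=\max_T\bar u_T\bar v_T$, attained at $T^*$. Consider the following protocol. (If there are no $K$-sets, put $R=0$ and use only Step 3.)

1. Alice says whether $T^*\subseteq A$, and if so announces the restriction $\beta$ of $\alpha$ to $T^*$. Bob says whether $T^*\subseteq I$. If both say yes, they stop at a *special* leaf.
2. Alice names a $K$-set $T_A\subseteq A$ with the least value of $\bar u$, or says that she has none. Bob does the same with $I$ and $\bar v$, naming $T_B$. If both sets exist and $\bar u_{T_A}\bar v_{T_B}\le R$, they stop at an *open* leaf.
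3. Otherwise they run Lemma 7. Alice announces the restriction $\beta$ of $\alpha$ to $J$, and they stop at a *closed* leaf.

Step 3 needs a marking. If a player has no $K$-set, one color suffices. Otherwise, mark $T$ red if $\bar u_T<\bar u_{T_A}$, and blue if not. A red set is not in $A$. A blue set has $\bar v_T\le R/\bar u_{T_A}<\bar v_{T_B}$, so it is not in $I$.

Each player's extension has a block for every node of the protocol tree. Its honest value is the player's vector if the player's object is consistent with that player's messages on the path to the node, and zero otherwise. The root blocks are $X$ and $Y$. At each node, the speaker's block is the sum of the speaker's blocks at the children, and the listener's block is copied to the children. We add the following constraints, all of which hold for the honest values.

- *Special leaves.* Alice's masses sum to $u_{T^*}$, and each of Bob's masses equals $v_{T^*}$. We contract at $\beta$ with discount 1, as Corollary 1 permits.
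- *Open leaves.* Alice's mass is at most $u_{T_A}$, and Bob's is at most $v_{T_B}$.
- *Closed leaves.* Alice's block $X^o$ vanishes on all coordinates involving $J_A$, and equals $X^o_\emptyset\phi(\beta)$ on the coordinates within $J$. Bob's block $Y^o$ vanishes on all coordinates involving $J_B$, and satisfies $B_\tau(\phi(\beta),Y^o)\ge0$.

These extensions have length $n^{\mathrm{poly}\cdot\log n}$. The given points affect the shape of the tree, but do not enter any coefficient. Run Lemma 3(i) for both extensions in parallel.

Consider a pair of proposals. By bilinearity, $B_\tau(\bar X,\bar Y)$ is the sum of the values of $B_\tau$ at the leaves. A closed leaf contributes $X^o_\emptyset B_\tau(\phi(\beta),Y^o)\ge0$. The special leaves have total weight $R$. There are at most $M=3s^{K^2}n^{2K}$ open leaves, each of weight at most $R$.

Put $\epsilon=1/2M$. Suppose that every child given by an open leaf or a contracted pair has $B>-\epsilon$. By (2), the special leaves contribute at least $R-\epsilon R\ge R/2$. The open leaves contribute at least $-M\epsilon R=-R/2$. Then $B_\tau(\bar X,\bar Y)\ge0$, a contradiction. So some child has $B\le-\epsilon$, and Lemma 6 supplies a cut for one of its blocks. □

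**Theorem 1.** *Let $\mathcal A$ be a system with $n$ items and $s$ labels, given by a membership oracle for configurations with $O(t^2)$ items. Its penalty inequalities with right-hand side at most $t$ can be enforced in time $n^{\mathrm{poly}(t,s)\log^2n}$.*

*Proof.* If the input violates a bound $0\le z\le1$, return that bound. Otherwise it gives a point $\bar X$. Let $D$ be a common denominator of its coordinates. Any violated penalty inequality is violated by at least $1/D$. The case $\tau=0$ is trivial, and we treat each $\tau=1,\dots,t$ in turn.

For Alice, run Lemma 3(i) at $\bar X$, with the extension whose only further block is a lengthened point $(X,u)$. In parallel, run the ellipsoid method for Bob on the lengthened points $(Y,v)$ with $B_\tau(\bar X,Y)\le-1/D$. Answer each pair of proposals by Lemma 8.

If Alice finishes first, we have a cut for $\bar X$ whose length is bounded independently of $\bar X$. If Bob finishes first, the cuts he received exclude all his candidates. Then no member of $\mathcal Q_\tau$ is violated. □

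For example, let $s=1$ and let $\mathcal A$ contain all sets of items. The polytope is then the Boolean quadric polytope [25]. Theorem 1 enforces all its valid inequalities $\sum\mu_iz_i-\sum c_{ij}z_{ij}\le t$ with nonnegative integer $\mu$ and $c$. The time is quasi-polynomial even when $t$ is polylogarithmic in $n$.

## 4 Augmented Relaxations

In this section, we apply Theorem 1 to polytopes of digraphs. Fix a class $\mathcal P$ of loopless digraphs that is closed under isomorphism and induced subgraphs. Assume that each member is an induced subgraph of a member with one more vertex. Let $P_n$ be the convex hull of the arc incidence vectors of the members on a set $V$ of $n$ vertices. Throughout, $t\ge1$ is fixed, and *bounded* means bounded in terms of $t$.

### 4.1 Tame Inequalities

An inequality $w\cdot x\le\tau$ with integer data and $\tau\le t$ is *$t$-tame* if it has two properties.

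(T1) $w(F[S])\le\tau$ for every $F\in\mathcal P$ on $V$ and every $S\subseteq V$.

(T2) There is a set $C$ of at most $t$ vertices such that the following graph $G$ has maximum degree at most $t$. Its vertex set is $V\setminus C$, and $uv$ is an edge if $w_{uv}>0$ or $w_{vu}>0$.

Fix such an inequality. For any digraph $F$ on $V$ and any $S\subseteq V\setminus C$, define

$$\omega_{uv}=w(F[\{u,v\}]),\qquad h(S)=w(F[C\cup S])-w(F[C]),\qquad\tau_C=\min\{t^3,\ \tau-w(F[C])\}.$$

Let $H$ be the subgraph of $G$ formed by the pairs with $\omega_{uv}>0$. Put $D=24t^5$.

**Lemma 9.** *Let $F\in\mathcal P$ and $S\subseteq V\setminus C$. Then $h(S)\le\tau_C$. If $S$ is connected in $H$ and $|S|\ge D$, then*

$$h(S)+\frac12\sum_{u\in S,\ v\notin S\cup C}\omega_{uv}^+\le0. \tag{8}$$

*Proof.* Property (T1) gives $h(S)\le\tau-w(F[C])$. This proves the first claim if $C$ is empty. Otherwise, choose one vertex of $C$ uniformly, and keep each vertex of $S$ independently with probability $1/|C|$. The expected weight of the induced subgraph is $h(S)/|C|^2$. So $h(S)\le t^3$.

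For the second claim, let $N$ be the sum of $(-\omega_{uv})^+$ over the pairs in $S$. Since every $\omega_{uv}\le t$, the left side of (8) is at most $\frac32t^2|S|-N$.

A maximal matching of $H[S]$ has $m\ge|S|/2t\ge2t$ edges. Keep the endpoints of each matching edge independently with probability $p=2t/m$. Then (T1) gives $pm-p^2N\le t$. Hence

$$N\ge\frac{m^2}{4t}\ge\frac{|S|^2}{16t^3}\ge\frac32t^2|S| .\qquad\square$$

Call a component of $H$ *small* if it has fewer than $D$ vertices, and *large* otherwise. Call a function of $F$ *local* if it depends only on the subgraph induced on a fixed vertex set of bounded size. Whether a given set is a small component is a local function, since $G$ is fixed and has bounded degree. We treat large components with a standard coloring argument.

**Lemma 10.** *There is a rule, defined for all digraphs $F$, that partitions the large components into connected pieces of bounded size, each with at least $D$ vertices. Whether a given set is a piece is a local function.*

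*Proof.* Fix a coloring of $V\setminus C$ with a bounded number of colors, in which distinct vertices within distance $2D$ in $G$ have different colors. Process the colors in order. Each vertex of the current color looks for an $H$-connected $D$-set that contains it and avoids all earlier *seeds*. If there is one, the lexicographically first becomes a seed. Seeds chosen in the same round are disjoint.

At the end, each vertex of a large component is within distance $D$ in $H$ of a seed. Assign it to the nearest seed, breaking ties lexicographically. The resulting pieces are connected, contain their seeds, and have bounded size. By induction on the colors, each decision depends only on a ball of bounded radius in $G$. □

**Theorem 2.** *For fixed $\mathcal P$ and $t$, the $t$-tame inequalities of $P_n$ can be enforced in time $n^{O(\log^2n)}$.*

*Proof.* We define a system that does not depend on the inequality. An item is a triple $(S,U,F_0)$, where $S\subseteq U\subseteq V$, $|U|\le t+(t+1)D$, and $F_0\in\mathcal P$ has vertex set $U$. A digraph $F\in\mathcal P$ on $V$ gives the configuration of all items with $F[U]=F_0$. The label of two items is the subgraph of $F$ induced on the union of their sets $U$, with its vertices renumbered in order.

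Let $\mathcal A$ consist of all restrictions of these configurations. It has polynomially many items and a bounded number of labels. Membership of a configuration of bounded size can be read from a finite table of members of $\mathcal P$.

Next we define an extension, of Sherali–Adams type. For each vertex set of size at most a sufficiently large constant $k=k(t)$, it has a probability distribution on the members of $\mathcal P$ on that set. These distributions have consistent marginals, and their arc marginals are $x$.

The distributions assign a value to each monomial in the arc variables that involves at most $k$ vertices. By multilinear expansion, they define a linear functional $\tilde E$ on sums of local functions. If a local function is nonpositive on $\mathcal P$, then so is its value under $\tilde E$. The values under $\tilde E$ of the item and label indicators form a block $X$ for $\mathcal A$.

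Given an input $\bar x$ in the unit cube, run Lemma 3(i) on this extension. Submit each proposed $X$ to Theorem 1 with parameter $t^3$. If we always receive a cut, we obtain a cut for $\bar x$. Otherwise some $X$ satisfies all penalty inequalities with right-hand side at most $t^3$. We show that $\bar x$ then satisfies every $t$-tame inequality $w\cdot x\le\tau$.

Call a small component $S$ *useful* if $h(S)>0$. Let $W$ be the union of the useful components. For every digraph $F$, put

$$f(F)=(t^3-\tau_C)+h(W)=(t^3-\tau_C)+\sum_{S\text{ useful}}h(S)+\sum_{\{S,S'\}\text{ useful}}\ \sum_{u\in S,\,v\in S'}\omega_{uv}.$$

We express $f$ by a weighting.

- Each item $(\emptyset,C,F_0)$ gets gain $t^3-\tau_C$.
- Suppose $U$ consists of $C$, $S$ and the neighbors of $S$ in $G$, and $F_0$ shows that $S$ is a useful component. Then the item $(S,U,F_0)$ gets gain $h(S)$.
- Two items of the second kind that occur together get penalty $-\sum_{u\in S,v\in S'}\omega_{uv}$. This is determined by their label. It is nonnegative because $S$ and $S'$ are different components.

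All other gains and penalties are zero. On any member of $\mathcal A$, the value of this weighting is at most $t^3-\tau_C+h(W')$, where $W'$ is a union of useful components. By Lemma 9, this is at most $t^3$. So $X$ satisfies the corresponding penalty inequality, which says that $\tilde Ef\le t^3$.

Finally, consider the partition of $V\setminus C$ into small components and pieces. A pair with $\omega_{uv}>0$ that joins two different parts must join two pieces. Therefore, for every digraph $F$, the difference $(w(F)-\tau)-(f(F)-t^3)$ is the sum of the following terms:

1. $w(F[C])-\tau+\tau_C$;
2. $h(S)$, for each small component $S$ that is not useful;
3. the left side of (8), for each piece $S$;
4. $\min\{\omega_{uv},0\}$, for each pair in different parts that is not contained in $W$.

Index these terms by all candidate sets $S$ and pairs $uv$, and multiply each by the indicator of its condition. By Lemma 10, each resulting function is local. Each is nonpositive on $\mathcal P$, by definition or by Lemma 9. Applying $\tilde E$ gives

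$$w\cdot\bar x-\tau\le\tilde Ef-t^3\le0.\qquad\square$$

### 4.2 Ordering and Clustering Polytopes

For digraphs, "all stars" means all out-stars and all in-stars, and a matching is a set of vertex-disjoint arcs.

**Theorem 3.** *Fix $t$. Each of the following classes can be enforced in time $n^{O(\log^2n)}$.*

*(i) All valid inequalities $\sum_{u\in U,\,v\in U'}w_{uv}x_{uv}\le\tau$ of the linear ordering polytope, where $U,U'$ range over all pairs of disjoint vertex sets, the data are integers, and $\tau\le t$.*

*(ii) All valid inequalities $w\cdot x\le\tau$ of $P_n$ with integer data and $\tau\le t$. Here $\mathcal P$ is any fixed class of graphs or digraphs that is closed under isomorphism, induced subgraphs and adding isolated vertices, and that contains all stars or all matchings.*

*Proof.* By Theorem 2, it suffices to show that these inequalities are $2t$-tame.

(i) Let $\mathcal P$ be the class of transitive tournaments. Given an ordering and a set $S$, move $U'\setminus S$ to the front and $U\setminus S$ to the end. The value of the new ordering equals the weight that the old one induces on $S$. This proves (T1).

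Now take a vertex and all its neighbors along arcs of positive weight, and order them so that those arcs go forward. There are no other weighted arcs among these vertices, so (T1) shows that there are at most $t$ neighbors. Thus (T2) holds with $C=\emptyset$.

(ii) We regard a graph as a symmetric digraph, and put the coefficient of each edge on one of its two arcs. Property (T1) holds because $F[S]$ can be padded with isolated vertices.

If $\mathcal P$ contains all stars, each vertex meets at most $2t$ arcs of positive weight, and we take $C=\emptyset$. If $\mathcal P$ contains all matchings, a maximal matching of positive arcs has at most $t$ arcs. We let $C$ be its vertex set, and then $G$ has no edges. □

Part (i) includes all fences, and all their reinforced and graphical generalizations [6, 15, 18] with right-hand side at most $t$. In part (ii), interval orders, split graphs and threshold graphs contain all stars. Disjoint unions of cliques and claw-free graphs contain all matchings.

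**Corollary 2.** *In each case of Theorem 3, consider any explicit relaxation within the unit cube, augmented with the whole class. For an integer objective, we can compute a number between the integral maximum and the maximum over this relaxation. The time is $n^{O(\log^2n)}$ times a polynomial in the input length.*

*Proof.* For an integer $\gamma$, run the ellipsoid method on the explicit constraints and the requirement that the objective be at least $\gamma$. Use the enforcing algorithm as the oracle. If a point is accepted, the augmented relaxation has value at least $\gamma$. If none is accepted, the integral maximum is less than $\gamma$. Binary search finds a $\gamma$ for which the first outcome occurs at $\gamma$ and the second at $\gamma+1$. □

## 5 Lower Bounds on Formulation Size

In this section, we show that no small formulation can take the place of our algorithm, even for $t=1$. The proof combines known lower bounds with an embedding like that of Maksimenko [19].

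**Theorem 4.** *Consider a convex set that contains the linear ordering polytope on $2m$ vertices and satisfies the standard constraints and all fences. Any linear extended formulation of it has at least $1.5^m-1$ inequalities. Any semidefinite extended formulation of it has size $m^{\omega(1)}$.*

*Proof.* Name the vertices $u_i,v_i$ for $i\le m$. For $A\subseteq\{1,\dots,m\}$, order them as follows. First come the $v_j$ with $j\notin A$. Then come the consecutive pairs $u_i,v_i$ with $i\in A$. Last come the $u_j$ with $j\notin A$.

At this ordering, inequality (1) on an index set $I$ has slack

$$\tfrac12\,(|A\cap I|-1)(|A\cap I|-2).$$

For $|I|\le2$, inequality (1) follows from the standard constraints, so our convex set satisfies it for every $I$. A linear or semidefinite formulation of size $r$ therefore gives a nonnegative or positive semidefinite factorization of this slack matrix, of size at most $r+1$ [4, 7].

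The matrix is positive when $A\cap I=\emptyset$ and zero when $|A\cap I|=1$. Every nonnegative matrix with these two properties has nonnegative rank at least $1.5^m$ [14]. This proves the first claim.

For the second claim, fix $k$ and keep the rows with $|I|=k$. The function $(|y|-1)(|y|-2)$ on $\{0,1\}^k$ has sum-of-squares degree $\Omega(\sqrt k)$ [17, Theorem 2.5]. By [16, Theorem 1.8], if a fixed nonnegative function $f$ on $\{0,1\}^k$ has sum-of-squares degree $d+2$, then the matrix $f(y_I)$ has positive semidefinite rank $\Omega((m/\log m)^{d/4})$. Since $k$ is arbitrary, the size exceeds every polynomial in $m$. □
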